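# Reversible Jump Model Selection in Nearly Linear Time under Sparse Eigenvalue and Signal Strength Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A criterion computed from Markov chain Monte Carlo output can only choose among the models that the chain visits. This paper bounds the time that the reversible jump sampler needs to find the right one.

Consider linear or logistic regression with $p\ge n$ Gaussian predictors whose sparse eigenvalues are bounded above and below. The coefficient vector has bounded norm, and its $s$ nonzero entries exceed a large multiple of $\sqrt{\log p/n}$ in magnitude. The prior has inclusion odds $p^{-\gamma}$, for a large constant $\gamma$, and a size bound $q\ge Cs$. If $n\ge Cq\log p$, we prove that with high probability the sampler with birth, death, update and swap moves and one-dimensional fitted proposals reaches the posterior, and the true model, in $O(p\log p)$ iterations from the empty model. Order $p$ iterations are necessary. No irrepresentable condition, warm start or marginal likelihood is used.

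For linear regression with independent Gaussian predictors, convergence to the posterior needs no lower bound on the signals once $n\ge C(q+\log p)\log^2p$. Finally, we give an example that meets the assumptions of the first result and in which the usual sampler without swaps needs a time exponential in $n$.

**Keywords:** Bayesian Variable Selection; Generalized Linear Model; Mixing Time; Relative Entropy; Reversible Jump MCMC.

## 1 Introduction

Selecting a few variables out of many requires a criterion that ranks the true model first and a search that finds it. Outside the conjugate linear model, the standard Bayesian search is the reversible jump sampler (Green, 1995), which moves over models and coefficients together.

Xue, Luo and Liang (2017) built a selection procedure on this sampler. For each visited model $S$, they use the simulated coefficients to estimate

$$\mathrm{AEBIC}(S)=-2E\{\text{log-likelihood}\mid \text{data},S\}+|S|\log n+2\gamma|S|\log p,$$

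and they report the minimizer. They motivate it by noting that nonconvex penalized likelihoods are NP-hard to optimize, that the Lasso needs the irrepresentable condition (Zhao and Yu, 2006), and that MCMC searches the model space systematically. Their consistency theorem concerns exact posterior averages. It leaves open whether the chain visits the true model in a feasible time.

The main quantitative results on this question concern the Gaussian linear model. Yang, Wainwright and Jordan (2016) integrate out the coefficients and bound the mixing time of an add-delete-swap chain by $O(pq^2(n+q)\log p)$, where $q$ is the largest model size. They assume that each coefficient is either strong or negligible. Zhou et al. (2022) obtain bounds free of $p$ for chains that scan all variables at each step, and Chang and Zhou (2024) treat unimodal targets on general finite spaces. Atchadé (2021) studies a spike-and-slab Gibbs sampler. Kumar et al. (2025) allow arbitrary signal strength, with a specially designed algorithm and a sample size cubic in the sparsity. For trans-dimensional chains, Qin (2025) establishes geometric ergodicity. We know of no bound that is nearly linear in $p$ for the reversible jump sampler in a high-dimensional nonconjugate model.

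We prove four results. The positive ones assume a sufficiently sparse prior and a size bound $q$ that is a large multiple of the sparsity $s$.

1. Suppose that the negative log-posterior is strongly convex and smooth on sparse subspaces, and that its posterior-averaged scores and coefficients separate the true variables from the others. With swaps and suitable proposals, the sampler has relaxation time of exact order $p$, whatever the values of $n$, $s$ and $q$ (Theorem 1).
2. For linear and logistic regression with well-conditioned Gaussian designs, bounded signal norm and a minimum signal of order $\sqrt{\log p/n}$, a sample size of order $q\log p$ suffices. The true model is reached in $O(p\log p)$ iterations with fitted proposals, and in $O(p\sqrt n\log p)$ iterations with fixed Gaussian proposals (Theorem 2).
3. For linear regression with independent Gaussian predictors and $|\beta^*|\le\sqrt n$, the chain with fitted proposals converges in $O(p\log p)$ iterations with no minimum signal. The sample size remains linear in $q$ up to logarithms (Theorem 3).
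4. The birth-death-update sampler with uniform choice of variables and fixed proposals, which is the basic sampler of Xue, Luo and Liang, can need $e^{cn}$ iterations on a problem covered by Theorem 2 (Theorem 4).

Theorem 2 also gives posterior selection consistency at a sample size linear in $q$, without a Laplace approximation. See Lee, Chae and Martin (2025) and Li and Lu (2026) for recent consistency theory in generalized linear models.

Several ingredients come from earlier work. Swaps at the size bound were used by Yang, Wainwright and Jordan (2016). That an oversized model contains variables which are cheap to remove is familiar from sparse optimization (Shalev-Shwartz, Srebro and Zhang, 2010). Within a fixed model we use the entropy inequality of Ascolani, Lavenant and Zanella (2024). For weak signals we use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). The new step is an entropy inequality across models.

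Section 2 describes the sampler and the idea of the proof. Section 3 gives the general theorem, Section 4 applies it to generalized linear models, and Section 5 concludes. The proofs are in the Appendix.

## 2 Intuitions on the Reversible Jump Search

Let $\beta\in\mathbb R^p$ have support $S$. We use the prior

$$\Pi(S)\propto p^{-\gamma|S|}\,1\{|S|\le q\},\qquad \beta_S\mid S\sim N(0,\sigma^2I), \tag{1}$$

with $\gamma\ge1$ and $q\le p/2$, and write $\pi$ for the posterior. At each iteration the sampler stays put with probability $1/2$. Otherwise it proposes one of four equally likely moves:

(a) *Birth.* Choose $j\notin S$ uniformly and draw a value for $\beta_j$.

(b) *Death.* Choose $i\in S$ uniformly and set $\beta_i=0$.

(c) *Update.* Choose $j\in S$ uniformly and draw a new value for $\beta_j$.

(d) *Swap.* Choose $i\in S$ and $j\notin S$ uniformly, set $\beta_i=0$, and draw a value for $\beta_j$.

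The proposal is accepted by the Metropolis–Hastings rule, and impossible moves are rejected. We consider two ways to draw the new value.

- **Fixed proposals** use $N(0,\sigma_1^2)$ for births and swaps, and a $N(0,\sigma_2^2)$ increment for updates.
- **Fitted proposals** use a Cauchy distribution of scale $n^{-1/2}$. It is centered at the value of $\beta_j$ that maximizes the posterior density of the proposed model, with the other coefficients held fixed.

In a generalized linear model, an iteration costs $O(n)$ operations, apart from this one-dimensional maximization.

There are two obstacles to a fast search. First, while true variables are missing, false ones can improve the fit substantially. They are proposed far more often, so they can fill all $q$ places. Births are then forbidden and deaths are expensive. Swaps solve this problem: the cost of removal is spread over about $q$ false variables, while the gain is concentrated on at most $s$ true ones.

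Second, the sampler is not an optimizer. In equilibrium its log-likelihood lies about $s/2$ below the maximum, while a single wrong variable changes the log-posterior only by order $\log p$. When $s\gg\log p$, the log-likelihood is too coarse to detect the last few errors. We therefore follow the relative entropy of the law of the chain, in which equilibrium fluctuations cancel. We show that unless it is already tiny, a fraction of order $1/p$ of it is lost at each iteration.

## 3 Convergence of the Reversible Jump Sampler

Rescale the coefficients to $\theta$, a constant multiple of $\sqrt n\,\beta$. As in Gottardo and Raftery (2008), use the reference measure $\nu=\delta_0+\mathrm{Lebesgue}$ in each coordinate. We study targets of the form

$$\pi(d\theta)\propto \exp\{-U(\theta)-L|S|\}\,1\{|S|\le q\}\,\nu^{\otimes p}(d\theta),\qquad S=\mathrm{supp}(\theta), \tag{2}$$

where $p\ge3$ and $q\le p/2$. Write $\pi_S$ for the conditional law given $S$. Fix a set $S^*$ of size $s\ge1$. For each state, let $M=S^*\setminus S$ be the missing variables and $J=S\setminus S^*$ the false ones. Put $\eta=pe^{-L/4}$.

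In the following conditions, $C_0$ is a sufficiently large constant depending only on $\mu$.

**(A1)** $U$ is twice continuously differentiable. For some $\mu\in(0,1]$, we have $\mu I\preceq\nabla^2_{TT}U(\theta)\preceq I$ whenever $|T|\le2q$ and $\theta\in\mathbb R^T$.

**(A2)** $q\ge C_0s$ and $L\ge C_0\tau^2$, where $\tau^2\ge\log p$.

**(A3)** $|E_{\pi_{S^*}}\partial_jU|\le\tau$ for $j\notin S^*$. The mean $\bar\theta=E_{\pi_{S^*}}\theta$ satisfies $\bar\theta_j^2\ge C_0L$ for $j\in S^*$.

**(A4)** $|E_\pi(\partial_jU\mid S\subseteq S^*)|\le\tau$ for $j\notin S^*$. The function $U$ is quadratic with Hessian $H$. With $\delta=1/(C_0L)$, the off-diagonal part of $H_{S^*S^*}$ has operator norm at most $\delta$, and $\|H_{TS^*}\|^2\le\delta$ for every $T$ disjoint from $S^*$ with $|T|\le q$.

Condition (A1) is a sparse eigenvalue condition that allows any fixed condition number. Conditions (A3) and (A4) are alternatives. The first involves only posterior averages in the model $S^*$. The second drops the signal strength requirement and asks for near orthogonality.

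We compare the sampler with an ideal kernel. A *$j$-fiber* consists of the states that share given values outside coordinate $j$. It is a line with an atom at zero, or a single point if the other coordinates already use all $q$ places. An *$\{i,j\}$-fiber* consists of the states that share given values outside $i,j$ and have exactly one of $\theta_i,\theta_j$ nonzero.

For an index or pair $e$, let $\Omega_e$ be the union of the $e$-fibers, and let $G_e$ resample from $\pi$ conditionally on the fiber. The reversible kernel $G$ applies each $G_j$ with probability $1/(2p)$ and each applicable $G_{\{i,j\}}$ with probability $1/(2pq)$. Otherwise it stays put.

For a law $\rho$ with density $h=d\rho/d\pi$, define

$$D(\rho)=\mathrm{KL}(\rho\|\pi),\qquad I_e=\int_{\Omega_e}h\log\frac{h}{G_eh}\,d\pi,\qquad \mathcal I=\sum_jI_j+\frac1q\sum_{\{i,j\}}I_{\{i,j\}}.$$

Thus $I_e\ge0$ is the expected conditional relative entropy on the $e$-fibers. We always assume $D(\rho)<\infty$.

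**Lemma 1 (Dissipation).** *If $P$ leaves $\pi$ invariant and $P\ge\alpha G$, then $D(\rho P)\le D(\rho)-\alpha\mathcal I/(2p)$.*

The next lemma records what each kind of move controls. With expectations under $\rho$, put

$$N=E|J|,\qquad B=E|\theta_J|^2,\qquad \Gamma=E|\nabla_JU|^2,\qquad K=\sum_S\rho(S)\,\mathrm{KL}(\rho_S\|\pi_S).$$

**Lemma 2 (Moves).** *Assume (A1), $q\ge2s$ and $L\ge32$. Then*

*(i)* $K\le\mathcal I/\mu$ *and* $\Gamma\le4\mathcal I+4N$;

*(ii)* $LN\le40(\mathcal I+B+\eta)$;

*(iii)* $E[1\{|S|<q\}|\nabla_MU|^2]\le2\mathcal I+4L\,E|M|+2\eta$;

*(iv)* $E[1\{|S|=q\}|\nabla_MU|^2]\le4\mathcal I+(8s/q)(\Gamma+B+N\log p)$.

Part (iv) is the only place where swaps enter. Its factor $s/q$ lets us combine the four bounds.

**Lemma 3 (Entropy inequality).** *Assume (A1), (A2), and either (A3) or (A4). Then $D(\rho)\le C(\mathcal I+\eta)$, where $C$ depends only on $\mu$. Moreover, $\pi(S=S^*)\ge1-\eta$ under (A3), and $\pi(S\subseteq S^*)\ge1-\eta$ under (A4).*

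**Lemma 4 (Proposals).** *Assume (A1), and let $P$ be a sampler with moves (a)–(d) for (2). Let $\alpha\le1/8$. Suppose that the proposal density of each new value $x$ is at least $8\alpha e^{-\mu(x-m)^2/2}$, where $m$ minimizes $U$ on the line containing the proposed state. Then $P\ge\alpha G$. If the bound holds only for moves within a set $\mathcal K$, then $P\ge\alpha G$ on $\mathcal K\times\mathcal K$.*

**Theorem 1 (Convergence).** *Assume (A1), (A2), and either (A3) or (A4). Let $P$ be reversible with respect to $\pi$, with $P\ge\alpha G$. There is a constant $C$, depending only on $\mu$, such that for all $\rho$ and $t$,*

$$D(\rho P^t)\le e^{-\alpha t/(Cp)}D(\rho)+C\eta .$$

*The spectral gap of $P$ is at least $\alpha/(Cp)$. Under (A3), every sampler with moves (a)–(d) has spectral gap at most $1/p$.*

Fitted proposals satisfy Lemma 4 with $\alpha$ bounded below. Under (A1)–(A3), their relaxation time therefore has exact order $p$.

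## 4 Applications to Generalized Linear Models

Let $Z$ be the $n\times p$ design matrix, with rows $z^{(i)}$. Given $Z$, the responses are independent with densities proportional to $\exp\{y\,z^T\beta^*-\psi(z^T\beta^*)\}$ with respect to a fixed measure. We assume $0<\psi''\le1$ on $\mathbb R$. This covers logistic regression and Gaussian regression with unit variance. Let $S^*$ be the support of $\beta^*$, with $s=|S^*|\ge1$.

Throughout this section $p\ge n$, the prior is (1), and the chain starts at the empty model. At time $t$ its model is $S^{(t)}$, and its law given the data is $\rho_t$.

### 4.1 Correlated Predictors

We allow either of two designs.

**(D1)** The rows are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma_{TT}$ lie in $[1/\kappa,\kappa]$ for $|T|\le2q$.

**(D2)** The response is Gaussian, $Z$ is fixed, and the eigenvalues of $Z_T^TZ_T/n$ lie in $[1/\kappa,\kappa]$ for $|T|\le2q$.

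**Theorem 2 (Selection from a finite run).** *Assume (D1) or (D2), and $|\beta^*|\le R_0$. There is a constant $C$, depending only on $\kappa,R_0,\psi,\sigma,\sigma_1,\sigma_2$, with the following property. Suppose that*

$$q\ge Cs,\qquad n\ge Cq\log p,\qquad \gamma\ge C,\qquad \min_{j\in S^*}|\beta_j^*|^2\ge C\gamma\frac{\log p}{n}.$$

*Put $t_0=\lceil Cp\log p\rceil$ for fitted proposals and $t_0=\lceil Cp\sqrt n\log p\rceil$ for fixed proposals. With probability at least $1-1/p$ over the data, for every $t\ge t_0$,*

$$\|\rho_t-\pi\|_{TV}\le p^{-4}\qquad\text{and}\qquad \Pr(S^{(t)}\ne S^*\mid\text{data})\le p^{-4}.$$

**Remark.**

- Discard $t_0$ iterations and retain at most $p^3$. With conditional probability at least $1-1/p$, every retained model is $S^*$. Hence the AEBIC procedure, like any rule that selects a retained model, returns $S^*$.
- A given excluded variable is proposed with probability at most $1/(2p)$ per iteration. After $p$ iterations it is still absent with probability at least $1/2$. The bound for fitted proposals is thus optimal up to a factor $\log p$.
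- The irrepresentable condition can fail badly under (D1). A false predictor may equal $(2\sqrt s)^{-1}\sum_{k\in S^*}z_k$ plus independent standard noise, which gives an irrepresentable constant of $\sqrt s/2$.
- The sparsity need not be known. One may take $q$ to be a small multiple of $n/\log p$ without increasing $t_0$.

### 4.2 Signals of Arbitrary Strength

When coefficients lie near the inclusion threshold, the posterior need not concentrate on one model. The goal is then to sample from it.

**Theorem 3 (No minimum signal).** *Let the response be Gaussian, let $Z$ have independent $N(0,1)$ entries, and let $|\beta^*|\le\sqrt n$. There is a constant $C$, depending only on $\sigma$, with the following property. If*

$$q\ge Cs,\qquad \gamma\ge C,\qquad n\ge C\gamma^2(q+\log p)\log^2p,$$

*then, with probability at least $1-1/p$, the sampler with fitted proposals has spectral gap at least $1/(Cp)$ and satisfies $\|\rho_t-\pi\|_{TV}\le p^{-4}$ for all $t\ge Cp\log p$.*

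This sample size is nearly linear in $s$ when $q\asymp s$. The theorem does not contain the result of Kumar et al. (2025), whose prior has inclusion probability of order $s/p$.

### 4.3 An Example without Swaps

Fix $q\ge2$ and $\gamma\ge1$. Let $z_1,\zeta_2,\dots,\zeta_p,\epsilon$ be independent standard normal variables, and observe $n$ independent copies of

$$z_j=q^{-1/2}z_1+\zeta_j\quad(j\ge2),\qquad y=z_1+\epsilon. \tag{3}$$

**Theorem 4 (Failure without swaps).** *In model (3), let $n\to\infty$ with $p\ge n$ and $\log p=o(n)$. Run moves (a)–(c) with fixed positive probabilities and fixed proposals. There is $c>0$ such that, with probability tending to one, none of the first $e^{cn}$ models contains variable 1.*

Here $v^T\Sigma v=(v_1+q^{-1/2}\sum_{j\ge2}v_j)^2+\sum_{j\ge2}v_j^2$, so (D1) holds with $\kappa=6$. If $q$ and $\gamma$ are large constants, Theorem 2 applies. Adding swaps then reduces the search time from $e^{cn}$ to $O(p\sqrt n\log p)$.

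## 5 Conclusion

Under sparse eigenvalue and signal strength conditions, and with a sufficiently sparse prior, the reversible jump sampler with swaps and fitted proposals finds the true model after proposing each variable $O(\log p)$ times on average. This supplies the computational guarantee that selection from MCMC output requires. A prior with a size bound should be paired with swap moves, since without them the guarantee can fail exponentially.

We have not optimized the constants, and we do not cover every $\gamma>1$. Weak signals in non-Gaussian models, and models with unbounded $\psi''$ such as Poisson regression, are not treated.

## Appendix A Technical Details

In A.1–A.5, constants $c,C$ depend only on $\mu$, and do not change when $C_0$ is increased. Under (A1), $\pi$ has Gaussian tails. Hence $D(\rho)<\infty$ makes all second moments below finite. We use three known facts.

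**(F1)** Let $\omega\propto e^{-W}$ on $\mathbb R^d$, with $\nabla^2W\succeq mI$. Then $\omega$ has Poincaré constant at most $1/m$, and

$$\frac m2\,\mathcal W_2^2(\rho,\omega)\le\mathrm{KL}(\rho\|\omega)\le\frac1{2m}E_\rho\Big|\nabla\log\frac{d\rho}{d\omega}\Big|^2,$$

where $\mathcal W_2$ is the Wasserstein distance (Bakry, Gentil and Ledoux, 2014). The potential of every marginal is $m$-strongly convex (Brascamp and Lieb, 1976). Integration by parts about the mode gives $E_\omega|X-x|^2\le2d/m+2|\nabla W(x)|^2/m^2$ for every $x$.

**(F2)** If $\mu I\preceq\nabla^2W\preceq I$, then (Ascolani, Lavenant and Zanella, 2024)

$$\mathrm{KL}(\rho\|\omega)\le\mu^{-1}\sum_jE_\rho\,\mathrm{KL}\{\rho(\cdot\mid x_{-j})\,\|\,\omega(\cdot\mid x_{-j})\}.$$

**(F3)** The variational formula for relative entropy, applied on each fiber, gives

$$I_e\ge E_\rho\big[1_{\Omega_e}(\phi-\log G_e\exp\phi)\big]$$

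for every $\rho$-integrable $\phi$.

### A.1 Proof of Lemma 1

By reversibility, $\rho G$ has density $Gh$. At each state, $Gh$ is a convex combination of $h$ and the applicable $G_eh$. Apply Jensen's inequality for $x\log x$ pointwise and integrate. This gives $D(\rho G)\le D(\rho)-\mathcal I/(2p)$.

Write $P=\alpha G+(1-\alpha)R$. The kernel $R$ preserves $\pi$, so $D(\rho R)\le D(\rho)$. Convexity of $D$ completes the proof. ∎

### A.2 Proof of Lemma 2

On a fiber that is a line, write $u(x)$ for the restriction of $U$, so that $u''\le1$. All test functions are zero on one-point fibers.

**Part (i).** Apply the chain rule to $I_j$, conditioning first on whether $\theta_j=0$, and drop the nonnegative term for this indicator. After summing over $j$, what remains is the $\rho$-average over $S$ of the sum in (F2) for $(\rho_S,\pi_S)$. Hence $K\le\mathcal I/\mu$.

Since $u(x-t)\le u(x)-tu'(x)+t^2/2$, the probability density proportional to $e^{-u}$ satisfies $Ee^{tu'}\le e^{t^2/2}$. Averaging over $t\sim N(0,1/2)$ gives $Ee^{(u')^2/4}\le\sqrt2$. Thus

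$$\phi=\{(\partial_iU)^2/4-1\}1\{\theta_i\ne0\}$$

satisfies $G_ie^\phi\le1$. Summing (F3) over $i\notin S^*$ gives $\mathcal I\ge\Gamma/4-N$.

**Part (ii).** Let $F_i=\{\theta_i\neq0,\ \theta_i^2+(\partial_iU)^2\le L/4\}$. On this set,

$$u(0)\le u(x)+|xu'(x)|+x^2/2\le u(x)+L/4.$$

Comparison with the atom at zero shows that $F_i$ has conditional probability at most $\sqrt L\,e^{-3L/4}$. For $\phi=(L/4)1_{F_i}$, it follows that $\log G_ie^\phi\le\sqrt Le^{-L/2}\le e^{-L/4}$. By (F3),

$$L\rho(F_i)\le4I_i+4e^{-L/4}.$$

On $\{\theta_i\ne0\}\setminus F_i$ we have $L\le4\theta_i^2+4(\partial_iU)^2$. Summing over $i\notin S^*$ and using (i),

$$LN\le4\mathcal I+4\eta+4B+4\Gamma\le20\mathcal I+4\eta+4B+16N.$$

The claim follows because $L\ge32$.

**Part (iii).** Let $j\in S^*$. On a $j$-fiber that is a line, $\int e^{u(0)-u(x)}dx\ge e^{u'(0)^2/2}$. The atom therefore has conditional probability at most $e^{L-u'(0)^2/2}$.

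Take $\phi=u'(0)^2/2-2L$ at the atom and $\phi=0$ elsewhere. Then $\log G_je^\phi\le e^{-L}$. Summing (F3) over $j\in S^*$ proves the claim.

**Part (iv).** Let $i\notin S^*$ and $j\in S^*$, and consider an $\{i,j\}$-fiber with model size $q$. Let $\theta$ lie on its line $\{\theta_i\neq0\}$. With derivatives taken at $\theta$, (A1) gives

$$U(\theta-\theta_i\mathbf e_i+x\mathbf e_j)\le U(\theta)-\theta_i\partial_iU+x\,\partial_jU+(\theta_i^2+x^2)/2.$$

Integrating over $x$ bounds the mass of the other line from below. The conditional density of $\pi$ at $\theta$ is therefore at most

$$(2\pi)^{-1/2}\exp\{-(\partial_jU)^2/2+(\partial_iU)^2/2+\theta_i^2\}.$$

On the line $\{\theta_i\ne0\}$, take

$$\phi=\tfrac12(\partial_jU)^2-\tfrac12(\partial_iU)^2-\tfrac32\theta_i^2-\log p.$$

Take $\phi=0$ on the other line and on fibers of smaller model size. Then $G_{\{i,j\}}e^\phi\le1+1/p$, and (F3) gives

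$$I_{\{i,j\}}\ge E[1\{|S|=q,\ i\in J,\ j\in M\}\,\phi]-\rho(|S|=q)/p.$$

Sum over $i$ and $j$ and divide by $q$. When $|S|=q$ we have $|J|\ge q/2\ge1$ and $|M|\le s$. In particular $\rho(|S|=q)\le N$. Hence

$$\mathcal I\ge\tfrac14E[1\{|S|=q\}|\nabla_MU|^2]-\frac sq\Big(\tfrac12\Gamma+\tfrac32B+N\log p+N\Big),$$

which proves (iv). ∎

### A.3 Proof of Lemma 3

**Case 1: (A3) holds.** Fix $S\ne S^*$ and integrate out the variables that it shares with $S^*$:

$$\Psi(x)=-\log\int_{\mathbb R^{S\cap S^*}}e^{-U(x,w)}\,dw,\qquad x\in\mathbb R^M\times\mathbb R^J.$$

The gradient of $\Psi$ is the conditional mean of $\nabla_{M\cup J}U$. Its Hessian is the conditional mean of the corresponding Hessian block, minus a covariance matrix. Together with (F1), this gives $\mu I\preceq\nabla^2\Psi\preceq I$.

Put $x^\circ=(\bar\theta_M,0)$ and $g=\nabla\Psi(x^\circ)$. We have

$$E_{\pi_{S^*}}\nabla\Psi(\theta_M,0)=E_{\pi_{S^*}}\nabla_{M\cup J}U.$$

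The coordinates of this vector in $M$ vanish by integration by parts, and those in $J$ are bounded by $\tau$. The Poincaré inequality gives $E_{\pi_{S^*}}|\theta_M-\bar\theta_M|^2\le|M|/\mu$. Since $\nabla\Psi$ is 1-Lipschitz,

$$|g|^2\le2\tau^2|J|+2|M|/\mu. \tag{4}$$

*Model probabilities.* Taylor's formula gives

$$\frac\mu4|x-x^\circ|^2-\frac{|g|^2}\mu\le\Psi(x)-\Psi(x^\circ)\le|x-x^\circ|^2+\frac{|g|^2}2 .$$

Insert these bounds and (4) into

$$\frac{\pi(S^*)}{\pi(S)}=e^{L(|J|-|M|)}\,\frac{\int e^{-\Psi(a,0)}\,da}{\int e^{-\Psi(0,b)}\,db}.$$

The logarithm of the ratio of integrals lies between $\mu|\bar\theta_M|^2/4-C(\tau^2|J|+|M|)$ and $|\bar\theta_M|^2+C(\tau^2|J|+|M|)$. For large $C_0$, (A2) and (A3) therefore imply

$$\frac L2(|J|+|M|)\le\log\frac{\pi(S^*)}{\pi(S)}\le2L|J|+|\bar\theta_M|^2. \tag{5}$$

Summing over $S$ gives $1/\pi(S^*)\le(1+e^{-L/2})^p\le e^\eta$. This proves the concentration statement.

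*The entropy inequality.* At $x=(0,\theta_J)$, strong convexity gives

$$|\bar\theta_M|^2+|\theta_J|^2=|x-x^\circ|^2\le2\mu^{-2}\{|\nabla\Psi(x)|^2+|g|^2\}. \tag{6}$$

The vector $\nabla\Psi(x)$ is the mean of the 1-Lipschitz map $w\mapsto\nabla_{M\cup J}U(x,w)$ under $\pi_S(\cdot\mid\theta_J)$. By (F1), its squared distance from the mean under $\rho_S(\cdot\mid\theta_J)$ is at most $2/\mu$ times the conditional relative entropy. Averaging under $\rho$ and using the chain rule,

$$E|\nabla\Psi(x)|^2\le2\Gamma+2E|\nabla_MU|^2+4K/\mu.$$

Put $X=E|\bar\theta_M|^2+B$. Combining the last display with (4), (6) and Lemma 2(i), (iii), (iv), we obtain

$$X\le C\Big(\mathcal I+\eta+\frac sqB+L\,E|M|+\tau^2N\Big).$$

By (A2) and (A3), each of $sB/q$ and $L\,E|M|$ is at most $X/C_0$. By (A2) and Lemma 2(ii), $\tau^2N\le40(\mathcal I+X+\eta)/C_0$. For large $C_0$, the terms in $X$ can be absorbed on the left. Using Lemma 2(ii) once more,

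$$X+LN\le C(\mathcal I+\eta).$$

Finally, the chain rule and (5) give

$$D(\rho)\le K+E\log\frac1{\pi(S)}\le K+2LN+X+\eta\le C(\mathcal I+\eta).$$

**Case 2: (A4) holds.** We need the following form of the argument of Bauerschmidt and Bodineau (2019); see also Chen and Eldan (2022).

*Claim.* Let $\omega(da)\propto e^{a^TAa/2}\prod_j\omega_j(da_j)$. Suppose that every exponential tilt of each $\omega_j$ has variance at most $V$, and that $0\preceq A\preceq(2V)^{-1}I$. Then $\mathrm{Cov}_\omega(a)\preceq2VI$, and for every law $\rho'$,

$$|E_{\rho'}a-E_\omega a|^2\le4V\,\mathrm{KL}(\rho'\|\omega), \tag{7}$$

$$\mathrm{KL}(\rho'\|\omega)\le2\sum_jE_{\rho'}\mathrm{KL}\{\rho'(\cdot\mid a_{-j})\,\|\,\omega(\cdot\mid a_{-j})\}. \tag{8}$$

To prove this, let $Y$ be $A^{1/2}a$ plus independent standard Gaussian noise, under both laws. Under $\omega$, the law of $a$ given $Y$ is a product of tilts. The potential of $Y$ has Hessian at least $I-VA\succeq I/2$, and $y\mapsto E_\omega(a\mid Y=y)$ is $\sqrt{V/2}$-Lipschitz. The Poincaré inequality and the law of total covariance give $\mathrm{Cov}_\omega(a)\preceq2VI$.

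The same bound holds for all tilts of $\omega$, so its log-Laplace transform has Hessian at most $2VI$. The variational formula then gives (7). For a product of tilts, it gives (7) with $2V$ in place of $4V$.

Let $k$ be the expected conditional relative entropy of $a$ given $Y$. The gradient of the log-density ratio of $Y$ is $A^{1/2}\{E_{\rho'}(a\mid Y)-E_\omega(a\mid Y)\}$. By (F1), the relative entropy of $Y$ is at most $2V\|A\|k\le k$. Hence $\mathrm{KL}(\rho'\|\omega)\le2k$.

Tensorization for product measures bounds $k$ by the sum over $j$ of the conditional relative entropies of $a_j$ given $(a_{-j},Y)$. Each is at most that of $(a_j,Y)$ given $a_{-j}$, which equals that of $a_j$ given $a_{-j}$. This proves the claim.

Now write $\theta=(a,b)$, with $a=\theta_{S^*}$. Ignore the size bound in $a$, and define the probability measure

$$\omega_b(da)=e^{\Phi(b)-U(a,b)-L|\mathrm{supp}(a)|}\,\nu^{\otimes s}(da),$$

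where $\Phi(b)$ is the normalizing term. Put $c_j=H_{jj}+\delta\in[\mu,2]$ and $A=\mathrm{diag}(c_j)-H_{S^*S^*}$. Then $0\preceq A\preceq2\delta I$.

The one-dimensional factors and their tilts are proportional to $e^{tx-c_jx^2/2}(\delta_0+e^{-L}dx)$. Each is a mixture of an atom and $N(t/c_j,1/c_j)$. With $v=t^2/(2c_j)$, the atom has weight at most $\min(1,e^{L-v})$. The variance is therefore at most

$$c_j^{-1}\{1+2v\min(1,e^{L-v})\}\le3L/\mu=:V.$$

Since $\delta V=3/(\mu C_0)$, the claim applies to every $\omega_b$ when $C_0$ is large. It also gives

$$\frac\mu2I\preceq\nabla^2_{JJ}\Phi=H_{JJ}-H_{JS^*}\mathrm{Cov}_{\omega_b}(a)H_{S^*J}\preceq I .$$

By (A4), $|\nabla_J\Phi(0)|^2\le\tau^2|J|$. Hence the normalizing constant $\mathcal Z$ of (2) satisfies

$$\mathcal Z\le\sum_{|J|\le q}e^{-L|J|}\int_{\mathbb R^J}e^{-\Phi(b)}db\le e^{-\Phi(0)}(1+e^{-L/2})^p\le e^{-\Phi(0)+\eta}. \tag{9}$$

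Since $\pi(S\subseteq S^*)=e^{-\Phi(0)}/\mathcal Z$, this proves the concentration statement.

Let $K'=E\,\mathrm{KL}\{\rho(\cdot\mid b)\|\omega_b\}$. The one-coordinate conditionals of $\omega_b$ and $\pi$ agree except on one-point fibers. On such a fiber $|S|=q$ and $j\in M$, and the conditional relative entropy with respect to $\omega_b$ is

$$\log\Big(1+e^{-L}\int e^{u(0)-u(x)}dx\Big)\le1+\frac{(\partial_jU)^2}{2\mu}.$$

Thus (8), Lemma 2(iv) and the bound $\rho(|S|=q)\le2N/q$ give

$$K'\le C\mathcal I+C\frac sq(\Gamma+B+N\log p).$$

Next,

$$\nabla_J\Phi(b)-E_\rho(\nabla_JU\mid b)=H_{JS^*}\{E_{\omega_b}a-E_\rho(a\mid b)\}.$$

By (7), $E|\nabla_J\Phi(b)|^2\le2\Gamma+8\delta VK'$. Strong convexity of $\Phi$ and Lemma 2(i) then yield

$$B\le C(\Gamma+K'+\tau^2N)\le C\Big(\mathcal I+\frac sqB+\tau^2N\Big).$$

Absorbing terms as in Case 1, we obtain $B+LN+K'\le C(\mathcal I+\eta)$.

Let $f$ be the density of $b$ under $\rho$ with respect to $\nu^{\otimes(p-s)}$. By (9),

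$$D(\rho)\le K'+E\log f(b)+E\{\Phi(b)-\Phi(0)\}+LN+\eta.$$

The third term is at most $B+\tau^2N$. For the second, let $f_S$ be the Lebesgue density of $\theta_J$ under $\rho_S$. Discrete entropy is nonnegative and conditioning reduces entropy, so $E\log f(b)\le E\log f_S(\theta_J)$. Under $\pi_S$, the vector $\theta_J$ is Gaussian with covariance at least $I$, so its density is at most one. Therefore $E\log f_S(\theta_J)\le K\le\mathcal I/\mu$. Combining these bounds proves the lemma. ∎

### A.4 Proof of Lemma 4

Each birth and each death is proposed with probability at least $1/(8p)$. The corresponding bounds are $1/(8pq)$ for a swap and $1/(8q)$ for an update. The total weights of the fibers through which $G$ makes these moves are at most $1/(2p)$, $1/(2pq)$ and $1/(2p)+1/(2q)\le1/q$, respectively.

An atom has conditional probability at most one. On a line, the conditional density is at most $e^{-u(x)}/\int e^{-u}\le e^{-\mu(x-m)^2/2}$. Hence the proposal kernel $Q$ satisfies $Q\ge\alpha G$ off the diagonal. Since $G$ is reversible, in terms of densities,

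$$\pi(\theta)P(\theta,\theta')=\min\{\pi(\theta)Q(\theta,\theta'),\ \pi(\theta')Q(\theta',\theta)\}\ge\alpha\,\pi(\theta)G(\theta,\theta').$$

This uses the proposal bound only for moves between $\theta$ and $\theta'$. On the diagonal, $P$ has mass at least $1/2\ge\alpha$. ∎

### A.5 Proof of Theorem 1

Lemmas 1 and 3 give

$$D(\rho P)\le\Big(1-\frac{\alpha}{2Cp}\Big)D(\rho)+\frac{\alpha\eta}{2p}.$$

Iterating proves the first statement.

Take $C_0$ large enough that $C\eta\le1/4$. For some integer $m\le C'p/\alpha$, we then have $D(\rho P^m)\le D(\rho)/4+1/4$ for all $\rho$. Let $0<\pi(F)\le1/2$, $\rho=\pi(\cdot\mid F)$ and $x=\rho P^m(F)$. With $h_2$ the binary entropy, data processing gives

$$x\log\frac1{\pi(F)}-h_2(x)\le\frac14\log\frac1{\pi(F)}+\frac14.$$

If $x\ge0.95$, this implies $0.7\log2\le0.2+0.25$, which is false. So $P^m$ has conductance at least $1/20$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least an absolute constant. Since $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$, the gap of $P$ is at least $c/m$.

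For the upper bound, fix $j\in S^*$ and take $F=\{j\notin S\}$. Under (A3), $0<\pi(F)\le1/2$. The chain leaves $F$ with probability at most $1/(2p)$ per step. Using $1_F$ as a test function bounds the gap by $1/p$. ∎

### A.6 Proof of Theorem 2

Constants now depend on the quantities listed in the theorem. Write

$$\ell(\beta)=\sum_i\{\psi(\beta^Tz^{(i)})-y_i\beta^Tz^{(i)}\},\qquad r_i(\beta)=\psi'(\beta^Tz^{(i)})-y_i.$$

We use a bounded number of events, each of probability at least $1-p^{-2}$. Steps 1–4 treat (D1).

**Step 1: Curvature.** When $n\ge Cq\log p$, the following hold for every $2q$-sparse unit vector $v$:

$$|Zv|^2\le4\kappa n,\qquad \#\{i:|v^Tz^{(i)}|\ge1/(4\sqrt\kappa)\}\ge n/2.$$

The first is the usual Gaussian singular value bound, with a union bound over supports. For the second, each of the counted events has probability at least $0.8$. For a fixed support they form a class of VC dimension $O(q)$, so the uniform deviation inequality and a union bound apply. See Vershynin (2018) for both tools.

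Since $\psi''\le1$, the variables $r_i(\beta^*)$ are independent, centered and 1-sub-Gaussian given $Z$. We may therefore also assume

$$|r(\beta^*)|^2\le Cn,\qquad |\nabla\ell(\beta^*)|_\infty^2\le Cn\log p,\qquad |\nabla_{S^*}\ell(\beta^*)|^2\le Cn(s+\log p). \tag{10}$$

Let $|T|\le2q$, $\beta\in\mathbb R^T$ and $|\beta|\le\varrho$. At most $n/4$ indices have $|\beta^Tz^{(i)}|>4\sqrt\kappa\varrho$. Hence

$$c(\varrho)\,nI\preceq\nabla^2_{TT}\ell(\beta)\preceq4\kappa nI .$$

Take $\varrho=R_0+1$ and $T\supseteq S^*$. By (10), $\ell(\beta)-\ell(\beta^*)\ge cn$ on the unit sphere about $\beta^*$ in $\mathbb R^T$. By convexity, $\ell$ grows at least linearly outside this sphere. Inside it, $\ell(\beta)\ge\ell(\beta^*)-Cn$. Also $\ell(0)\le\ell(\beta^*)+Cn$. Thus

$$\ell(\beta)-\ell(0)\ge n(c|\beta|-C)\qquad\text{for all $q$-sparse }\beta. \tag{11}$$

**Step 2: A modified target.** Write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. By (11), there is a constant $R\ge\sqrt\kappa R_0$ such that $\|\beta\|_\Sigma\le R$ for all $q$-sparse $\beta$ with $\ell(\beta)\le\ell(0)+2n$.

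Let $\chi(\beta)=\varphi(\|\beta\|_\Sigma)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=\min\{(x-R)_+,1\}$. On each $\mathbb R^T$ with $|T|\le2q$, this function is convex with bounded Hessian. Its Hessian is at least $cI$ where $\|\beta\|_\Sigma\ge R+1$. So $\tilde\ell=\ell+n\chi$ has Hessian between $cnI$ and $CnI$ throughout $\mathbb R^T$. Put

$$\theta=\sqrt{C_1n}\,\beta,\qquad U(\theta)=\tilde\ell(\beta)+\frac{|\beta|^2}{2\sigma^2},\qquad L=\gamma\log p+\tfrac12\log(2\pi\sigma^2C_1n).$$

For a large constant $C_1$, (A1) holds with a constant $\mu$. Also $\gamma\log p\le L\le2\gamma\log p$. Let $\tilde\pi$ be the resulting target (2), and let $\tilde G$ be its ideal kernel.

Bars will denote means under $\tilde\pi_{S^*}$. By (F1) and (10),

$$E_{\tilde\pi_{S^*}}|\beta-\beta^*|^2\le C(s+\log p)/n. \tag{12}$$

**Step 3: Averaged scores.** For $j\notin S^*$, write the $j$th column as $Z_j=Z_{S^*}w_j+\zeta_j$, where $w_j=\Sigma_{S^*S^*}^{-1}\Sigma_{S^*j}$. Then $|w_j|\le\kappa$. The vector $\zeta_j$ is independent of $(Z_{S^*},y)$, and has independent centered Gaussian entries of variance at most $\kappa$.

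On $\mathbb R^{S^*}$ we have $\partial_j\chi=w_j^T\nabla_{S^*}\chi$, and hence

$$\partial_j\tilde\ell=w_j^T\nabla_{S^*}\tilde\ell+\zeta_j^Tr(\beta).$$

Integration by parts gives

$$E_{\tilde\pi_{S^*}}\partial_j\tilde\ell=-w_j^T\bar\beta/\sigma^2+\zeta_j^T\bar r.$$

By (10) and (12), $|\bar\beta|\le C$ and $|\bar r|\le C\sqrt n$. Moreover, $\bar r$ depends only on $(Z_{S^*},y)$. A Gaussian union bound gives the first part of (A3), with $\tau^2=C\log p$.

**Step 4: Averaged coefficients.** Let $\beta'$ be the mean of the density proportional to $e^{-\tilde\ell}$ on $\mathbb R^{S^*}$. This potential differs from that of $\tilde\pi_{S^*}$ by $|\beta|^2/(2\sigma^2)$. So (F1) and (12) give $|\beta'-\bar\beta|\le C/n$.

Put $\xi^*=\Sigma_{S^*S^*}^{1/2}\beta^*$, and write

$$\Sigma_{S^*S^*}^{1/2}\beta'=\lambda\xi^*+v,\qquad v\perp\xi^*.$$

Apply to the whitened predictors any orthogonal map that fixes $\xi^*$. This preserves the law of the data and transforms $\Sigma_{S^*S^*}^{1/2}\beta'$ by the same map. Hence, given its length, $v$ is uniform on a sphere in the orthogonal complement of $\xi^*$.

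By (12), $|v|^2+(\lambda-1)^2|\xi^*|^2\le C(s+\log p)/n$. Concentration on the sphere gives

$$|\Sigma_{S^*S^*}^{-1/2}v|_\infty\le C|v|\min\{1,\sqrt{\log p/s}\}\le C\sqrt{\log p/n}.$$

Since $|\xi^*|^2\ge s\min_{j\in S^*}|\beta_j^*|^2/\kappa$, the signal condition gives $|\lambda-1|\le1/4$. It follows that $|\bar\beta_j|\ge|\beta_j^*|/2$ for $j\in S^*$. Thus (A2) and (A3) hold when the constant in the theorem is large.

*The design (D2).* Here take $\chi=0$. Condition (A1), (10) and (11) follow directly. The mean is $\bar\beta=(Z_{S^*}^TZ_{S^*}+\sigma^{-2}I)^{-1}Z_{S^*}^Ty$. Each coordinate of $\bar\beta-\beta^*$, and each $n^{-1}Z_j^T(y-Z_{S^*}\bar\beta)$, is Gaussian with mean $O(1/n)$ and variance $O(1/n)$. A union bound gives (A3).

**Step 5: Return to the original sampler.** Let $\mathcal K=\{\ell\le\ell(0)+n\}$, which is bounded by (11). On $\mathcal K$, the measures $\pi$ and $\tilde\pi$ are proportional. The empty model has prior probability at least $1/e$, so

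$$\frac{\tilde\pi(\mathcal K^c)}{\tilde\pi(\{0\})}\le\frac{\pi(\mathcal K^c)}{\pi(\{0\})}\le e^{1-n}. \tag{13}$$

For moves within $\mathcal K$, fixed proposals have density at least $c/\sqrt n$ on the $\theta$ scale. For fitted proposals, consider the minimizer of $\ell+|\beta|^2/(2\sigma^2)$ on a line that meets $\mathcal K$. It satisfies $\ell\le\ell(0)+2n$, so $\chi$ vanishes there, and it also minimizes $U$ on that line. The Cauchy density is therefore at least $ce^{-\mu(x-m)^2/2}$.

Acceptance ratios within $\mathcal K$ are the same for the two targets. Lemma 4 gives $P\ge\alpha\tilde G$ on $\mathcal K\times\mathcal K$, with $\alpha=c/\sqrt n$ for fixed proposals and $\alpha=c$ for fitted ones.

Off the diagonal, define $\tilde P$ to equal $P$ on $\mathcal K\times\mathcal K$ and $\alpha\tilde G$ elsewhere. Put the remaining mass, which is at least $1/2-\alpha\ge\alpha$, on the diagonal. Then $\tilde P$ is reversible for $\tilde\pi$, and $\tilde P\ge\alpha\tilde G$.

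By (11), $\mathrm{KL}(\delta_0\|\tilde\pi)=-\log\tilde\pi(\{0\})\le Cn$. Theorem 1 and Pinsker's inequality give $\|\delta_0\tilde P^{t_0}-\tilde\pi\|_{TV}\le p^{-5}$.

The two chains can be coupled to agree until one of them leaves $\mathcal K$. Invariance gives $\delta_0P^t\le\pi/\pi(\{0\})$, and likewise for $\tilde P$. By (13), an exit occurs by time $t_0$ with probability at most $2t_0e^{1-n}$. Also $\|\pi-\tilde\pi\|_{TV}\le e^{1-n}$. Hence $\|\rho_{t_0}-\pi\|_{TV}\le2p^{-5}$, and this distance does not increase with time. Lemma 3 gives $\pi(S\ne S^*)\le2p^{-5}$. Both assertions follow. ∎

### A.7 Proof of Theorem 3

Let $\ell(\beta)=|y-Z\beta|^2/2$ and $\theta=\sqrt{2n}\,\beta$. The posterior has the form (2), with

$$H=\frac{Z^TZ+\sigma^{-2}I}{2n},\qquad L=\gamma\log p+\tfrac12\log(4\pi\sigma^2n).$$

With probability at least $1-2p^{-2}$,

$$\max_{|T|\le2q}\|H_{TT}-I/2\|\le C\sqrt{\frac{q\log p}{n}},\qquad \|H_{S^*S^*}-I/2\|\le C\sqrt{\frac{s+\log p}{n}}.$$

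By the sample size assumption, these give (A1) with $\mu=1/4$ and both matrix conditions in (A4).

Let $\Pi_0$ and $\pi_0$ be the prior and posterior conditioned on $S\subseteq S^*$, and let $\bar\beta=E_{\pi_0}\beta$. By Jensen's inequality and $\mathrm{KL}(\pi_0\|\Pi_0)\ge0$,

$$\ell(\bar\beta)\le E_{\pi_0}\ell\le-\log\int e^{-\ell}\,d\Pi_0.$$

With probability at least $1-p^{-2}$, we have $\ell\le Cn$ on the cube $\beta^*+[0,n^{-1/2}]^{S^*}$. This cube has $\Pi_0$-mass at least $e^{-sL-Cn}$, and $sL\le n$. Hence $|y-Z\bar\beta|^2\le Cn$.

For $j\notin S^*$, the column $Z_j$ is independent of $y-Z\bar\beta$, and

$$E_{\pi_0}\partial_jU=-Z_j^T(y-Z\bar\beta)/\sqrt{2n}.$$

A Gaussian union bound gives the score condition in (A4) with $\tau^2=C\log p$. Condition (A2) then holds when the constant in the theorem is large.

Lemma 4 applies with a constant $\alpha$. Finally, $D(\delta_0)\le1+|y|^2/2\le Cn^2$. Theorem 1 and Pinsker's inequality complete the proof. ∎

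### A.8 Proof of Theorem 4

Let $\ell(\beta)=|y-Z\beta|^2/2$. Since $q$ is fixed and $\log p=o(n)$, with probability tending to one $\ell(\beta)/n$ differs from its expectation by $o(1)(1+|\beta|^2)$, uniformly over $q$-sparse $\beta$. We work on this event.

When $\beta_1=0$, the expectation is $1/2+u(\beta)$, where

$$u(\beta)=\tfrac12\Big(1-q^{-1/2}\sum_j\beta_j\Big)^2+\tfrac12|\beta|^2 .$$

Its minimum over a model of size $k$ is $u_k=1/(2+2k/q)$. Put

$$\Delta=\frac{u_{q-1}-u_q}{4},\qquad \mathcal E(\beta)=\ell(\beta)+\frac{|\beta|^2}{2\sigma^2}-n\Big(\frac12+u_q\Big).$$

Choose a constant $C_2\ge2\Delta$ such that the bounded set $\mathcal B=\{\mathcal E\le C_2n\}$ contains $\{\ell\le\ell(0)+n\}$. As in (13), the chain stays in $\mathcal B$ for $e^{n/2}$ steps with probability tending to one.

**Descent.** There are constants $d_0,a_0>0$ with the following property. From any state of $\mathcal B$ with $\beta_1=0$ and $\mathcal E>\Delta n$, with probability at least $a_0$ the next step keeps $\beta_1=0$ and lowers $\mathcal E$ by at least $d_0n$.

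To see this, pad the nonzero coefficients with zeros to form a vector in $\mathbb R^q$. On this space $u$ is a fixed strongly convex quadratic with minimum $u_q$, and its current value is at least $u_q+\Delta/2$. Some partial derivative is therefore bounded away from zero. Changing that coordinate by any amount in a bounded interval of fixed length lowers $u$ by a fixed amount.

This change is an update or, for a padded coordinate, the birth of any false variable. It is proposed with probability bounded below. It is accepted because the likelihood ratio is at least $e^{cn}$, while the other factors of the acceptance ratio are at least $e^{-O(\log p)}$.

A bounded number of consecutive descents brings the chain to $\{\beta_1=0,\ \mathcal E\le\Delta n\}$. In the first $\sqrt p$ iterations, variable 1 is proposed with probability $o(1)$. Hence, with probability tending to one, the chain reaches this set before variable 1 has ever been proposed.

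**Trapping.** Let $\mathcal T=\{\beta_1=0,\ \mathcal E\le2\Delta n\}$. Bounded states with $\beta_1=0$ and fewer than $q$ variables have $\mathcal E\ge(4\Delta-o(1))n$. So every state of $\mathcal T$ has $q$ variables, and births from it are rejected. A death raises $\mathcal E$ by at least $\Delta n$, and is accepted with probability at most $e^{-\Delta n/2}$.

It remains to consider the chain with deaths suppressed. Let $\varepsilon=a_0/4$ and $W=\exp\{\varepsilon(\mathcal E-\Delta n)\}$. An update that raises $\mathcal E$ by $v>0$ is accepted with probability $e^{-v}$, and $e^{-v}(e^{\varepsilon v}-1)\le\varepsilon$. Upward moves thus add at most $\varepsilon W$ to the expected value of $W$.

If $W>1$ in $\mathcal T$, the descent property subtracts at least $a_0W/2$. So the expected increment of $W$ is at most one everywhere in $\mathcal T$. Start the clock when $\mathcal E\le\Delta n$, and stop the chain when it leaves $\mathcal T$. Then $EW_t\le1+t$, while $W\ge e^{\varepsilon\Delta n}$ on exit.

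The original chain therefore leaves $\mathcal T$ within $t$ steps with probability at most

$$(1+t)e^{-\varepsilon\Delta n}+te^{-\Delta n/2}.$$

Taking $t=\lceil e^{\varepsilon\Delta n/2}\rceil$ proves the theorem. ∎
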